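\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rank}

\title{The Asymptotic Value of the Adversarial Bandit Game\\ Is an Optimistic Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of the adversarial bandit problem with $K$ arms and $T$ rounds has long been known to be of order $\sqrt{KT}$, but the upper and lower bounds have never met. We show that, for rewards in an interval of length one and non-oblivious environments, the minimax pseudo-regret is at most $\sqrt{KT}$ and is asymptotic to $\sqrt{KT}$ whenever $K$ and $T/K$ diverge. In fact, we determine the whole value function of the game. Up to lower-order terms, it is the best-case expected maximum over a marginal ambiguity set, that is, a potential of the type introduced to bandits by Li, Kuhn and Ta\c{s}kesen. We give explicit asymptotically optimal strategies for both players. The same potential yields the exact asymptotic regret of semi-bandits on permutations and on all sparse matroids. Finally, we prove that oblivious environments are strictly weaker. If first $K$ and then $T/K$ diverge, their minimax regret lies asymptotically between $\sqrt{KT}/2$ and $\sqrt{KT/2}$.
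\end{abstract}

\section{Introduction}

Prediction with expert advice has a sharp asymptotic theory. With $K$ experts and $T$ rounds, the minimax regret is $(1+o(1))\sqrt{T\log(K)/2}$, and exponential weights attain it \cite{CB97}. Under bandit feedback, only the order $\sqrt{KT}$ is known \cite{ACFS,AB09}. The best upper bound we are aware of is $\sqrt{2KT}$ \cite{LS19,LG21}, while the classical lower bound is $\sqrt{KT}/20$ \cite{ACFS}. Many regularizers and perturbations attain the right order. Bounds of this precision cannot tell us which of them solves the game, what a worst-case environment looks like, or whether the environment profits from watching the learner.

Li, Kuhn and Ta\c{s}kesen \cite{LKT} proposed to design bandit algorithms by optimism in the face of ambiguity. Their distributionally optimistic perturbation algorithm (DOPA) fixes the marginals of a noise vector and follows the leader under the most favorable coupling. They use this principle to reproduce known regularized algorithms. We show that it also describes the optimal play of both the learner and the environment.

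\paragraph{Contributions.}
Our first result identifies the value function of the $K$-armed game with an optimistic potential, uniformly over all initial positions (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In particular, the minimax regret satisfies
\begin{equation}\label{eq:main}
\sqrt{KT}-7K^{1/6}\sqrt T-K\big(2+\log(T/K)\big)\ \le\ \cR^\star\ \le\ \sqrt{KT}\qquad\forall\,T\ge K .
\end{equation}
We also obtain the asymptotically exact trade-off between the regrets against different arms. Second, we extend the formula to semi-bandits (Corollary~\ref{cor:matroid}). For example, choosing $m=o(K)$ out of $K$ arms has minimax regret $(1+o(1))\sqrt{mKT}$. Third, we show that the lower bound in~\eqref{eq:main} fails for oblivious environments (Theorem~\ref{thm:obl}). Hence no regret bound that also holds for non-oblivious environments can be sharp for oblivious ones in all regimes.

\paragraph{Related work.}
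The square-root potential is due to Audibert and Bubeck \cite{AB09}. Lattimore and Szepesv\'ari \cite{LS19} proved the bound $\sqrt{2KT}$ by relating the decrease of this potential along a posterior process to a Hellinger distance. Our lower bounds use the same relation in the opposite direction. Importance-weighted estimators with probability-dependent baselines appear in \cite{ZL19,LG21}. Potentials indexed by the remaining time are standard under full information \cite{RSS}. Lattimore \cite{L15} determined the trade-off between arms up to constant factors.

For semi-bandits, the worst-case order $\sqrt{mKT}$ was established in \cite{ABL}. Bounds that depend on the action set appear in \cite{ZLW}, and recent algorithms for matroids in \cite{CH26}. Our algorithm for oblivious environments combines Wald's sequential tests \cite{Wald} with the observation that a bounded sequence looks stationary at a random time scale \cite{Drucker,FKT}.

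\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$ and $y(A)=\sum_{k\in A}y_k$. The positive and negative parts of $x$ are $x^+$ and $x^-$. The letter $C$ denotes universal constants.

\section{Bandit Games}

Fix an action set $\X\subseteq\{0,1\}^K$ in which every arm is used by some action, and let $\cP$ be its convex hull. In round $t\in[T]$, the learner chooses $x_t\in\X$, and the environment simultaneously chooses $r_t\in[-\frac12,\frac12]^K$. The learner earns $\ip{r_t}{x_t}$ and observes $r_{t,k}$ for all $k$ with $x_{t,k}=1$. Both players may randomize. The \emph{multi-armed bandit} is the case where $\X$ consists of the unit vectors, and we then write $a_t$ for the chosen arm. If all actions have the same size, any other reward interval of length one gives the same game.

As in \cite{LKT}, the environment is \emph{non-oblivious}, so the law of $r_t$ may depend on all past actions and rewards. Also as there, regret means pseudo-regret. Giving the arms a head start $u\in\R^K$ leads to the \emph{value function}
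\[
V_T(u)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \max_{x\in\X}\ \Big\{\ip ux+\E\sum_{t=1}^T\ip{r_t}{x-x_t}\Big\}.
\]
The minimax regret is $\cR^\star=V_T(0)$.

\medskip
\noindent\fbox{\parbox{0.98\textwidth}{\textbf{Problem:} \emph{Determine $V_T$ up to lower-order terms, and find strategies that attain it.}}}

\section{Optimistic Perturbations with Shrinking Marginals}

Let $\mathcal B_\tau$ be the set of all distributions $\mathbb Q$ on $\R^K$ with the Pareto marginals $\mathbb Q[z_k>s]=\tau/(4s^2)$ for $s\ge\sqrt\tau/2$. By \cite[Theorem~1]{NST}, the associated optimistic potential is
\begin{equation}\label{eq:phi}
\Phi_\tau(u)=\sup_{\mathbb Q\in\mathcal B_\tau}\E_{z\sim\mathbb Q}\Big[\max_{x\in\X}\ip{u+z}x\Big]=\max_{p\in\cP}\Big\{\ip up+\sqrt\tau\sum_{k=1}^K\sqrt{p_k}\Big\}.
\end{equation}
Our proofs use only the last expression, which also defines $\Phi_0$. The index $\tau$ will be the number of remaining rounds. For $\eta\ge0$, set
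\[
b_\eta(p)=\frac{\sqrt{1+\eta^2p}-\eta\sqrt p}2\qquad\text{and}\qquad g_\eta(p)=\frac{\eta}{2\sqrt p}+b_\eta(p).
\]
The function $g_\eta$ is non-increasing. Algorithm~\ref{alg} is DOPA with marginal quantiles $F^{-1}(1-p)=g_\eta(p)$, combined with an estimator centered at $b_\eta(p)$. For multi-armed bandits, its sampling distribution can be computed by the bisection method of \cite{LKT}.

\begin{algorithm}[H]
\caption{DOPA with shrinking marginals}\label{alg}
\begin{algorithmic}
\STATE Initialize $\hat u_0=u$
\FOR{$t=1,\dots,T$}
\STATE Set $\eta=\sqrt{T-t}$ and let $p_t$ maximize $\ip{\hat u_{t-1}}p+\sum_k\int_0^{p_k}g_\eta(s)\,\mathrm ds$ over $p\in\cP$
\STATE Play a random $x_t\in\X$ with mean $p_t$
\STATE Set $\hat r_{t,k}=b_\eta(p_{t,k})+x_{t,k}\,(r_{t,k}-b_\eta(p_{t,k}))/p_{t,k}$ for $k\in[K]$, where $0/0=0$
\STATE Set $\hat u_t=\hat u_{t-1}+\hat r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

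\section{Regret Analysis of DOPA}

The baseline $b_\eta$ is chosen so that the analysis needs no Taylor expansion and produces no error term.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $\X$, $T$ and $u$, Algorithm~\ref{alg} satisfies
\[
\ip ux+\E\sum_{t=1}^T\ip{r_t}{x-x_t}\le\Phi_T(u)\qquad\forall x\in\X
\]
in every environment. Hence $V_T\le\Phi_T$, and $\cR^\star\le\sqrt{KT}$ for multi-armed bandits.
\end{theorem}

\begin{proof}
Fix a round, condition on the past and on $r=r_t$, and write $\tau=\eta^2=T-t$, $\hat u=\hat u_{t-1}$ and $p=p_t$. We claim that
\begin{equation}\label{eq:step}
\E\,\Phi_\tau(\hat u+\hat r)\le\Phi_{\tau+1}(\hat u)+\ip rp.
\end{equation}
If $\tau=0$, then $\hat r_k\le\frac12$ and $p$ maximizes $\ip{\hat u+\frac12\mathbf 1}{\cdot}$. The left side is thus at most $\ip{\hat u}p+\frac12\sum_kp_k\le\ip{\hat u}p+\sum_k\sqrt{p_k}+\ip rp$, as required.

Let $\tau>0$. Then $p>0$ because $g_\eta(0+)=\infty$. By first-order optimality, $p$ maximizes $\ip\lambda\cdot$ over $\cP$, where $\lambda_k=\hat u_k+g_\eta(p_k)$. Put $y_k=\eta\sqrt{p_k}$, $w_k=\sqrt{1+y_k^2}$ and $b_k=(w_k-y_k)/2$. The slack $s_k=\lambda_k-\hat u_k-\hat r_k$ equals $y_k/(2p_k)$ if arm $k$ is not played and $(w_k-2r_k)/(2p_k)$ if it is played. Both values are positive. Since $\eta\sqrt q-sq\le\eta^2/(4s)$ for all $q\ge0$ and $s>0$, we obtain
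\[
\Phi_\tau(\hat u+\hat r)\le\ip\lambda p+\sum_k\frac{\eta^2}{4s_k}.
\]
If arm $k$ is not played, the $k$-th summand is $y_k/2$. Otherwise it is
\[
\frac{y_k^2}{2(w_k-2r_k)}\le\frac{w_k+2r_k}2,
\]
because $w_k^2-4r_k^2\ge y_k^2$. Its expectation is therefore at most $y_k/2+p_kb_k+p_kr_k$. Moreover, $\ip\lambda p=\ip{\hat u}p+\sum_k(y_k/2+p_kb_k)$. Finally,
\[
y_k+2p_kb_k=\sqrt{p_k}\Big(\eta+\frac1{\sqrt{\eta^2+1/p_k}+\eta}\Big)\le\sqrt{p_k}\Big(\eta+\frac1{\sqrt{\eta^2+1}+\eta}\Big)=\sqrt{\tau+1}\sqrt{p_k}.
\]
This proves~\eqref{eq:step}. Summing over $t$ gives $\E\,\Phi_0(\hat u_T)\le\Phi_T(u)+\E\sum_t\ip{r_t}{x_t}$. The theorem follows because $\Phi_0(\hat u_T)\ge\ip{\hat u_T}x$ and $\E\hat r_t\ge\E r_t$ coordinatewise.
\end{proof}

\section{Optimality of DOPA for Multi-Armed Bandits}

We now construct an environment that charges for information. Every pull will cost the learner about as much reward as it removes from the potential. The following lemma gives the right charge. For $\Delta\in[0,1)$, let $P_\pm$ be the distribution on $\{-\frac12,\frac12\}$ with mean $\pm\Delta/2$. Write $\mathsf A(P,Q)=\sum_r\sqrt{P(r)Q(r)}$ for the Hellinger affinity.

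\begin{lemma}[Price of information]\label{lem:price}
If $\eta,s>0$ and $\Delta=(1+\eta^2s)^{-1/2}$, then
\[
\eta\sqrt s\,\big(1-\mathsf A(P_+,P_-)\big)\le\frac\Delta2\qquad\text{and}\qquad\frac{s\Delta}2\ge\frac{\sqrt s}{2\eta}-\frac1{4\eta^2}.
\]
\end{lemma}

\begin{proof}
Put $y=\eta\sqrt s$ and $w=1/\Delta$. Then $\mathsf A(P_+,P_-)=\sqrt{1-\Delta^2}=y/w$, and $y(1-y/w)=y/(w(w+y))\le1/(2w)$. This is the first claim. It implies $y^2/w\ge y-\frac12$, which is the second.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For multi-armed bandits with $T\ge K$ and for every $u\in\R^K$,
\[
V_T(u)\ge\Phi_T(u)-\varepsilon_{K,T},\qquad\text{where}\quad\varepsilon_{K,T}=7K^{1/6}\sqrt T+K\big(2+\log(T/K)\big).
\]
\end{theorem}

Note that $\varepsilon_{K,T}=o(\sqrt{KT})$ whenever $K\to\infty$ and $T/K\to\infty$, at any relative rate. Setting $u=0$ yields~\eqref{eq:main}.

\begin{proof}
Let $p_1>0$ attain the maximum in $\Phi_T(u)$, and draw a hidden arm $k^\star\sim p_1$. Let $p_t$ be the posterior of $k^\star$ given the arms and rewards observed before round $t$. The learner's sampling probabilities cancel in Bayes' formula, so $p_t$ is a fixed function of these observations. Put $\theta=K^{-1/3}$ and $\eta_t=\sqrt{T-t+1}$, and define
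\[
\Delta_{t,k}=(1+\eta_t^2p_{t,k})^{-1/2}\ \text{ if }p_{t,k}\le\theta,\qquad\Delta_{t,k}=0\ \text{ otherwise}.
\]
The rewards $r_{t,k}\in\{-\frac12,\frac12\}$ are drawn independently, with mean $\Delta_{t,k}/2$ if $k=k^\star$ and mean $-\Delta_{t,k}/2$ otherwise. Each value of $k^\star$ defines an admissible environment. It thus suffices to bound $\ip u{p_1}+\E\sum_t(r_{t,k^\star}-r_{t,a_t})$ from below for every learner.

Let $U_t=\sum_k\sqrt{p_{t,k}}\le\sqrt K$. Fix a round, condition on the observed history and on $a_t=a$, and drop the index $t$. The arms with $p_k>\theta$ contribute at most $\theta^{-1/2}$ to $U$. By Lemma~\ref{lem:price}, the hidden arm earns
\begin{equation}\label{eq:l1}
\E r_{k^\star}=\sum_k\frac{p_k\Delta_k}2\ge\frac U{2\eta}-\frac{\theta^{-1/2}}{2\eta}-\min\Big\{\frac K{4\eta^2},\frac{\sqrt K}{2\eta}\Big\},
\end{equation}
where the second entry of the minimum uses only that the sum is nonnegative. The learner earns
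\begin{equation}\label{eq:l2}
\E r_a=-\frac{\Delta_a}2+p_a\Delta_a\le-\frac{\Delta_a}2+\frac1\eta .
\end{equation}
The observed reward has law $\bar P=p_aP_++(1-p_a)P_-$, with $\Delta=\Delta_a$. Bayes' formula gives
\[
\E U_{t+1}=\sqrt{p_a}\,\mathsf A(P_+,\bar P)+\sum_{k\ne a}\sqrt{p_k}\,\mathsf A(P_-,\bar P).
\]
By concavity, $\mathsf A(P_+,\bar P)\ge\mathsf A(P_+,P_-)$. Next, write $\bar P/P_-=1+z$. Under $P_-$, the variable $z$ has mean zero and second moment $4p_a^2\Delta_a^2/(1-\Delta_a^2)\le4\theta/\eta^2$. As $\sqrt{1+z}\ge1+z/2-z^2/2$ for $z\ge-1$, we get $\mathsf A(P_-,\bar P)\ge1-2\theta/\eta^2$. Lemma~\ref{lem:price} now yields
\begin{equation}\label{eq:l3}
\eta\,\E U_{t+1}\ge\eta U-\frac{\Delta_a}2-\frac{2\theta\sqrt K}\eta .
\end{equation}
The terms $\Delta_a/2$ cancel when we combine \eqref{eq:l1}--\eqref{eq:l3}. Since $\eta_t+1/(2\eta_t)\ge\eta_{t-1}$, we find for every choice of $a$ that
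\[
\E\big[r_{t,k^\star}-r_{t,a}+\eta_tU_{t+1}\big]\ge\eta_{t-1}U_t-\frac{7K^{1/6}}{2\eta_t}-\min\Big\{\frac K{4\eta_t^2},\frac{\sqrt K}{2\eta_t}\Big\}.
\]
Take total expectations and sum over $t$. We have $\sum_t1/\eta_t\le2\sqrt T$. Splitting at $\eta_t^2=K$ shows that the minima add up to at most $K+\frac K4\log(T/K)$. The potentials telescope to at least $\sqrt T\,U_1-\sqrt K$. The claim follows because $\ip u{p_1}+\sqrt T\,U_1=\Phi_T(u)$.
\end{proof}

Call $\rho\in\R^K$ \emph{attainable} if some learner has regret at most $\rho_k$ against arm $k$, for all $k$ and in all environments. Applying the two theorems with $u=-\rho$ gives the following characterization.

\begin{corollary}[Regret frontier]
Let $T\ge K$. Then $\rho$ is attainable if $\Phi_T(-\rho)\le0$, and it is attainable only if $\Phi_T(-\rho)\le\varepsilon_{K,T}$.
\end{corollary}

For example, suppose that the regret against one favored arm must be at most $\alpha\sqrt{KT}$, where $\alpha\in(0,\frac12]$. The best possible guarantee against the other arms is then $(\alpha+\frac1{4\alpha}+o(1))\sqrt{KT}$.

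\section{Optimality of DOPA for Semi-Bandits}

For a general action set, let $W=\max_{p\in\cP}\sum_k\sqrt{p_k}$, and let $p>0$ be the maximizer. Theorem~\ref{thm:upper} shows that $\cR^\star\le W\sqrt T$. This bound is sharp if $p$ remains almost feasible after random sparsification. To make this precise, let $S\subseteq[K]$ contain each arm independently with probability $\delta$, and define
\[
\bar q_k=\frac{p_k\mathbf 1\{k\in S\}}\delta\qquad\text{and}\qquad\Gamma(\delta)=\E\min_{q\in\cP}\sum_k\frac{|q_k-\bar q_k|}{\sqrt{p_k}}.
\]

\begin{theorem}[Lower bound for semi-bandits]\label{thm:semi}
If $W\sqrt T\ge K$, then for every $\delta\in(0,1]$ we have
\[
\cR^\star\ge\Big((1-3\sqrt\delta)\,W-\frac{3\Gamma(\delta)}{\sqrt\delta}\Big)\sqrt T-4K\Big(1+\log\frac{W\sqrt T}K\Big).
\]
\end{theorem}

\begin{proof}
The hidden variable is now $S$. In round $t$, put $\eta=\sqrt{T-t+1}$, let $\gamma_k$ be the posterior probability that $k\in S$, and set $s_k=p_k\gamma_k/\delta$. Call arm $k$ \emph{active} if $\delta^2\le\gamma_k\le\frac12$ and $\eta\sqrt{s_k}\ge3$. Let $\Delta_k=(1+\eta^2s_k)^{-1/2}\le\frac13$ for active arms, and let $\Delta_k=0$ otherwise. The rewards $r_k\in\{-\frac12,\frac12\}$ are drawn independently with means
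\[
\frac{\Delta_k}2\ \text{ if }k\in S,\qquad-\frac{\Delta_k}2\cdot\frac{1+\gamma_k}{1-\gamma_k}\ \text{ if }k\notin S.
\]
The likelihood factorizes over the arms, so the posterior of $S$ remains a product measure. Given the observed history, $r_k$ has mean $-\Delta_k/2$.

Let $U=\sum_k\sqrt{s_k}$. Initially $U=W$, and $\E U\le W$ in every round because $\E\gamma_k=\delta$. An unobserved arm keeps its value $s_k$. Observing arm $k$ multiplies $\sqrt{s_k}$ in expectation by $\mathsf A(P_+,P_-)$. By Lemma~\ref{lem:price}, every action therefore satisfies
\[
\E\big[\eta U_{t+1}-\ip{r_t}{x_t}\big]\ge\eta\,\E U_t .
\]
Next, $\E\ip{r_t}{\bar q}=\E\sum_ks_k\Delta_k/2$. We compare each summand with $\sqrt{s_k}/(2\eta)$. If $\gamma_k<\delta^2$, then $\sqrt{s_k}\le\sqrt{\delta p_k}$. If $\gamma_k>\frac12$, then $\sqrt{s_k}\le\gamma_k\sqrt{2p_k/\delta}$, and this bound has expectation $\sqrt{2\delta p_k}$. In all other cases the shortfall is at most $3/(2\eta^2)$, by Lemma~\ref{lem:price} or because $\eta\sqrt{s_k}<3$. Hence
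\[
\E\ip{r_t}{\bar q}\ge\frac{\E U_t-3\sqrt\delta\,W}{2\eta}-\min\Big\{\frac{3K}{2\eta^2},\frac W{2\eta}\Big\}.
\]
Add the last two displays and telescope as before, splitting the minima at $\eta=K/W$. Using $W\le K$, we obtain
\[
\E\sum_t\ip{r_t}{\bar q-x_t}\ge(1-3\sqrt\delta)W\sqrt T-4K\big(1+\log(W\sqrt T/K)\big).
\]
Finally, the mean reward of arm $k$ never exceeds $3\Delta_k/2\le3/(2\eta\sqrt{\delta p_k})$ in absolute value. Thus $|\E[\sum_tr_{t,k}\mid S]|\le3\sqrt{T/(\delta p_k)}$. Replacing $\bar q$ with the point $q(S)\in\cP$ that attains the minimum in $\Gamma(\delta)$ costs at most $3\Gamma(\delta)\sqrt{T/\delta}$. In the environment indexed by $S$, some action does at least as well as $q(S)$. Averaging over $S$ completes the proof.
\end{proof}

\begin{corollary}[Matroids and permutations]\label{cor:matroid}
Let $\X$ be the set of bases of a matroid of rank $m$, or the set of $m\times m$ permutation matrices. If $W\sqrt T\ge K$, then
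\[
\big(1-C(m/W)^{1/4}\big)W\sqrt T-4K\Big(1+\log\frac{W\sqrt T}K\Big)\le\cR^\star\le W\sqrt T.\]
\end{corollary}

Thus $\cR^\star=(1+o(1))W\sqrt T$ in the \emph{sparse} regime $m=o(W)$, as soon as $K=o(W\sqrt T)$. We have $W=\sqrt{mK}$ for $m$-subsets and $W=m^{3/2}$ for permutations. For spanning trees of the complete graph on $n$ vertices, $W=(n-1)\sqrt{n/2}$.

\begin{proof}
It suffices to prove $\Gamma(\delta)\le Cm/\delta$ and to choose $\delta=\sqrt{m/W}\le1$.

For permutations, $p_k=1/m$. The $\ell_1$-distance of a nonnegative matrix from $\cP$ is at most twice the total absolute deviation of its row and column sums from one \cite[Lemma~7]{AWR}. Each row and column sum of $\bar q$ has mean one and variance at most $1/(\delta m)$. Hence $\Gamma(\delta)\le4m/\sqrt\delta$.

For matroids, we use standard polyhedral facts \cite[Chapter~40]{Schrijver}. By optimality, $p$ maximizes $\sum_kq_k/\sqrt{p_k}$ over $q\in\cP$. The greedy algorithm then shows that every sublevel set $A$ of $p$ satisfies $p(A)=\rk(A)$. These equations define a face of $\cP$. It is the product of the base polytopes of one minor for each level set of $p$.

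Consider such a minor, with ground set $E$, rank $\rho$ and $p_k=\theta$ on $E$. Its rank function satisfies $\theta|A|\le\rk(A)$ and $\theta|E|=\rho$. By Edmonds' min-max formula, its independence polytope contains a point $z\le\bar q|_E$ with
\[
\bar q(E)-z(E)=e:=\max_{A\text{ flat}}\big(\bar q(A)-\rk(A)\big)\le\frac\theta\delta\max_{A\text{ flat}}\big(|S\cap A|-\delta|A|\big).
\]
Raise $z$ to a point $q$ of the base polytope. Then $\|q-\bar q|_E\|_1\le2e+\rho-\bar q(E)$, and the right side has expectation $2\E e$. Any set shattered by the flats is independent, so the flats have VC dimension at most $\rho$. Symmetrization and chaining bound the expectation of the last maximum by $C\sqrt{\rho|E|}$ \cite[Section~8.3]{Vershynin}. Hence $\E e\le C\rho\sqrt\theta/\delta$. Dividing by $\sqrt\theta$ and summing over the minors gives $\Gamma(\delta)\le Cm/\delta$.
\end{proof}

\section{Oblivious Environments}

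The environment of Theorem~\ref{thm:lower} weakens the signal of an arm as soon as the learner starts to believe in it. We now show that this ability matters. Let $\cR^\circ(K,T)$ be the minimax regret of the multi-armed bandit when the table $(r_{t,k})$ is fixed before the game.

\begin{theorem}[Oblivious environments are weaker]\label{thm:obl}
For $T=nK$, we have
\[
\frac12\le\liminf_{n\to\infty}\liminf_{K\to\infty}\frac{\cR^\circ(K,T)}{\sqrt{KT}}\le\limsup_{n\to\infty}\limsup_{K\to\infty}\frac{\cR^\circ(K,T)}{\sqrt{KT}}\le\frac1{\sqrt2}.
\]
\end{theorem}

By~\eqref{eq:main}, the corresponding limit for $\cR^\star$ is one. The lower bound is proved in the appendix. For the upper bound, the learner runs DOPA on a small \emph{pool} of arms and launches sequential tests of the other arms at random times. Tests pay a price for each pull, and an arm whose test makes a large profit joins the pool.

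\paragraph{Parameters.}
Shift the rewards to $[0,1]$ and fix $\epsilon\in(0,\frac12)$. Set $h=2/\epsilon$, and choose $a\in(0,\frac12)$ such that
\begin{equation}\label{eq:a}
(1-e^{-8(h-1)\delta})/h\ge8(1-\epsilon)\delta\qquad\forall\delta\in[0,2a].
\end{equation}
Next choose integers $s_0$, $n$ and $M$, each sufficiently large in terms of all previous parameters. Put $\beta=\sqrt{n/8}$, $H=n^4$ and $J=n^8M^2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\epsilon$, $a$ and $s_0$ fixed. The symbol $o_K(\cdot)$ refers to $K\to\infty$ with everything else fixed. All estimates are uniform over reward tables. Since $\cR^\circ$ is monotone in $K$ and $T$, we may assume that $nM^J$ divides $K$.

Split the game into $n$ \emph{epochs} of $K$ rounds, and split each epoch into $M^J$ \emph{blocks} of $\ell=K/M^J$ rounds. Regard the blocks of an epoch as the leaves of an $M$-ary tree. Its internal nodes are called \emph{intervals}. An interval $I$ of $M^j$ blocks has consecutive children $I_1,\dots,I_M$ and weight $w_I=M^{j-J}/(nJ)$. The weights of all intervals in the game sum to one.

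\paragraph{Probes.}
At the start of each interval $I$, every arm outside the pool launches independent Poisson numbers of \emph{tests} and \emph{screens}, with means $\beta w_I/h$ and $16\beta w_I$. Both are called \emph{probes}. A probe takes at most $M$ steps. In step $s$, it requests a pull of its arm in a uniformly random block of $I_s$. If the request is accepted and the reward is $r$, the probe receives a bit $Y\sim\mathrm{Bernoulli}(r)$. Otherwise it receives $Y=0$. Its \emph{score} starts at zero and increases in step $s$ by $Y$ minus the average of $\varphi c$ over the blocks of $I_s$. The acceptance probability $\varphi$ and the price $c$ of a block are defined below.

A test stops once its score is at most $-h$ or at least $H$. A screen first takes $s_0$ steps, and it \emph{fails} and stops if its score is then below $as_0$. Otherwise it continues until its score is at most $1$ or at least $H$. A probe \emph{succeeds} if its score reaches $H$. Its arm then joins the pool at the end of the epoch. If the failed screens of an arm have total score below $-\epsilon\beta$ at the end of an epoch, that arm launches no further screens.

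\paragraph{Blocks.}
If a block receives $Q$ requests, draw $\zeta$ uniformly from $[0,\sqrt K]$ and set
\[
\varphi=\min\{1,(1-3/n)\ell/(Q+\zeta)\}.
\]
Accept each request independently with probability $\varphi$. If more than $(1-2/n)\ell$ are accepted, which has probability $o_K(1)$, reject all of them instead. Divide the block into groups of $n$ consecutive rounds, and choose one uniformly random \emph{training round} in each group. Assign the accepted requests to distinct, uniformly random non-training rounds.

In all unassigned rounds, sample an arm from the current distribution of Algorithm~\ref{alg} on the pool. This algorithm is restarted in each epoch with $u=0$ and horizon $K/n$. It is updated after each group, using only the training round. Initially the pool contains one arbitrary arm. The price of the block is $c=1$ if $\varphi<1$. Otherwise, $c$ is the average reward in its training rounds.

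\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:obl}]
Fix a table with best arm $k^\star$. Let $D(e)$ be $1/T$ times the sum of $r_{t,k^\star}-c$ over all rounds of the first $e$ epochs. Let $\sigma$ be the epoch at whose end $k^\star$ joins the pool. We set $\sigma=0$ if $k^\star$ starts in the pool, and $\sigma=n$ if it never joins.

\emph{Step 1: the learner almost earns the prices.}
Consider a block with $A$ accepted requests. In expectation, its unassigned rounds earn at least $(\ell-A)c-O(\ell/n)-o_K(K)$. Indeed, if $\varphi<1$, then $\ell-A$ is $3\ell/n$ up to an $L^1$-error $o_K(K)$. If $\varphi=1$, the martingale law of large numbers shows that $c$ differs by $o_K(1)$ in $L^1$ from the block average of the pool's mean reward. Moreover, the unassigned non-training rounds form a uniformly random subset of the non-training rounds.

Acceptances and request times are drawn with fresh randomness. Hence, up to $L^1$-errors $o_K(K)$, we have $A=\varphi Q$, and $Q$ equals the sum of $1/|I_s|$ over the running probes. Here $|I_s|$ is the number of blocks available for the probe's current step. The sum of $Ac$ over all blocks therefore equals the total amount charged to the probes, up to $o_K(K)$. If $\Sigma$ denotes the sum of all final scores, we conclude that the regret is at most
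\begin{equation}\label{eq:acc}
T\,\E D(n)-\E\Sigma+O(K)+o_K(K).
\end{equation}
A test loses at most $h+1$, and a screen that does not fail loses nothing. The failed screens of an arm lose at most $\epsilon\beta+s_0\max_eN_e$ in total, where $N_e$ counts its screens in epoch $e$. We have $\E\max_eN_e\le(\sum_e\E N_e^2)^{1/2}=O(n^{1/4})$. If $N$ arms join the pool, it follows that
\begin{equation}\label{eq:score}
\E\Sigma\ge H\,\E N-(1+2\epsilon+o(1))\beta K.
\end{equation}

\emph{Step 2: the pool is small.}
Since $\Sigma\le T$, inequality~\eqref{eq:score} gives $\E N=O(K/n^3)$. Prices are at least the average training rewards. Applying Theorem~\ref{thm:upper} in each epoch after $\sigma$ thus yields
\begin{equation}\label{eq:pool}
T\,\E[D(n)-D(\sigma)]\le n^2\sqrt{(1+\E N)K/n}=O(K)+o_K(K).
\end{equation}

\emph{Step 3: the best arm does not affect the prices.}
It remains to bound $\E D(\sigma)$, and we may assume that $k^\star$ starts outside the pool. Consider a reference run in which $k^\star$ launches no probes. The expected number of requests by $k^\star$ is bounded independently of $K$. We can therefore couple the two runs block by block so that their values of $Q+\zeta$ agree with probability $1-o_K(1)$. In each block, use the same training rounds, and treat the requests of all other arms first and identically.

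At least $\ell/n$ non-training rounds then remain, and the reference run ignores their rewards. The average reward of $k^\star$ over this random set differs by $o_K(1)$ in $L^1$ from its block average, which we call $\mu$. The accepted requests of $k^\star$ can thus be coupled with independent $\mathrm{Bernoulli}(\mu)$ bits. The number of blocks does not depend on $K$, so the coupling holds through epoch $\sigma$ with probability $1-o_K(1)$. This step uses that the table is fixed.

At a cost of $o_K(1)$ in $\E D(\sigma)$, we may now condition on the reference run. The sequences $\varphi$, $c$ and $D$ become deterministic. The probes of $k^\star$ receive independent bits, and the bit in step $s$ has as its mean the average of $\varphi\mu$ over $I_s$. We generate these probes for all epochs in advance, including those that the algorithm ends up not launching.

Let $\delta_I$ be the average of $\varphi(\mu-c)$ over $I$. Let $D_\pm(e)$ be the sum of $w_I\delta_I^\pm$ over the intervals of the first $e$ epochs. Since $\varphi<1$ implies $c=1\ge\mu$, we have
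\begin{equation}\label{eq:D}
D(e)\le D_+(e)-D_-(e).
\end{equation}

\emph{Step 4: most intervals look stationary.}
Along the path from the root to a uniformly random block, the averages of $\varphi\mu$ form a martingale in $[0,1]$. Its squared increments have total expectation at most $\frac14$. The same holds for $\varphi c$. Let $v_I$ be the sum, over both sequences and all children $I_s$, of the absolute difference between the averages over $I_s$ and over $I$. By Cauchy--Schwarz, $\sum_Iw_Iv_I\le M/\sqrt J=n^{-4}$. Call $I$ \emph{regular} if $v_I\le n^{-2}$. The irregular intervals have total weight at most $n^{-2}$.

Let $I$ be regular. With probability at least $1-n^{-2}$, the score of a probe stays within distance one of a coupled random walk. The increments of this walk are i.i.d., have mean $\delta_I$, and lie in an interval of length one. If $\delta_I>0$, Hoeffding's lemma makes $\exp(-8\delta_I\cdot\text{walk})$ a supermartingale. The walk therefore ever falls to $-x$ with probability at most $e^{-8\delta_Ix}$. For large $M$, it ends above $H+1$ with probability at least $1-n^{-2}$ whenever $\delta_I\ge n^{-2}$. We obtain three facts.
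\begin{enumerate}
\item[(i)] A test succeeds with probability at least $1-e^{-8(h-1)\delta_I^+}-O(n^{-2})$.
\item[(ii)] If $\delta_I\ge2a$, a screen succeeds with probability at least $\frac12$.
\item[(iii)] Let $Z$ be the score of a screen if it fails, and let $Z=0$ otherwise. Then $|Z|\le s_0$ and $\E Z\ge-s_0\delta_I^--\epsilon/64$.
\end{enumerate}
For (ii), the probabilities of failing and of later falling back to $1$ are exponentially small in $s_0$, up to $O(n^{-2})$. For (iii), let $Z_0$ be the score after $s_0$ steps, so that $|\E Z_0-s_0\delta_I|\le n^{-2}$. If $\delta_I\le a/2$, then $\E Z\ge\E Z_0-s_0\Pr(Z_0\ge as_0)$. If $\delta_I>a/2$, then $\E Z\ge-s_0\Pr(Z_0<0)$. Both probabilities are exponentially small in $s_0$ by Hoeffding's inequality.

\emph{Step 5: the best arm is found in time.}
Since $1-e^{-8(h-1)\delta}\ge\delta/2$ on $[0,1]$, fact~(i) and Poisson thinning give
\begin{equation}\label{eq:late}
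\Pr\big(D_+(\sigma-1)>n^{-1/4}\big)\le\exp\big(-\beta n^{-1/4}/(2h)+o(1)\big)=o(1/n).
\end{equation}
Let $e^\star\ge0$ be the largest index with $D_+(e^\star)\le n^{-1/4}$ and $D(e^\star)\ge0$. By~\eqref{eq:D}, $D_-(e^\star)\le n^{-1/4}$. For each $e\le e^\star$, fact~(iii) shows that the sum of the variables $Z$ over the first $e$ epochs has mean at least $-\epsilon\beta/2$. Its variance is at most $16\beta s_0^2$. By Kolmogorov's maximal inequality, the screens of $k^\star$ are disabled by epoch $e^\star$ with probability $O(1/\beta)$.

By (i), (ii) and~\eqref{eq:a}, the number of successful probes generated for the first $e$ epochs is Poisson with mean at least $8(1-\epsilon)\beta D_+(e)-o(1)$. Suppose that $D(\sigma-1)>x>0$ and that the event in~\eqref{eq:late} does not occur. Then $x<n^{-1/4}$ and $\sigma-1\le e^\star$. Moreover, either the screens were disabled by epoch $e^\star$, or no generated probe succeeded through the first epoch $e$ with $D_+(e)>x$. Integrating over $x$ and using $D(\sigma)\le D(\sigma-1)+1/n$ gives
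\[
\E D(\sigma)\le O(1/n)+O(n^{-1/4}/\beta)+\int_0^\infty e^{-8(1-\epsilon)\beta x+o(1)}\,\mathrm dx=\frac{1+o(1)}{8(1-\epsilon)\beta}.
\]
Combine this with \eqref{eq:acc}--\eqref{eq:pool} and $T=8\beta^2K$. The regret is at most
\[
\Big(\frac1{1-\epsilon}+1+2\epsilon+o(1)\Big)\beta K+o_K(K).
\]
The claim follows because $2\beta K=\sqrt{KT/2}$ and $\epsilon$ was arbitrary.
\end{proof}

\section{Concluding Remarks and Limitations}

Up to lower-order terms, the optimistic potential with Pareto marginals is the value function of the adversarial bandit game. The learner attains it with DOPA, and the environment attains it by charging for every pull. Against oblivious environments, a learner can do strictly better by concealing when it explores.

Several questions remain open. We have not determined the constant for oblivious environments. Our bound $1/\sqrt2$ is proved only when $K$ diverges before $T/K$, and in other regimes our bound is $1$. Algorithm~\ref{alg} needs to know the horizon, and we do not claim a logarithmic regret bound for it in stochastic environments. Finally, our results do not give the exact constant for a fixed number of arms or for matroids with $W=O(m)$.

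\section*{Appendix: Lower Bound for Oblivious Environments}

Fix $\gamma\in(0,1)$, and let $K\to\infty$ and $T/K\to\infty$. Set $s_t=\frac12\sqrt{K/(T-t)}$ for $t\le(1-\gamma)T$, and set $s_t=0$ afterwards. Under $\mathbb P_0$, all rewards are independent $\mathrm{Bernoulli}(\frac12)$ variables. Under $\mathbb P_k$, the mean of arm $k$ in round $t$ is raised by $s_t$. These random tables are oblivious.

Fix $t\le(1-\gamma)T$. Let $\kappa_k$ be the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_k$ on the observations before round $t$. By the chain rule,
\[
\frac1K\sum_k\kappa_k=\frac{2+o(1)}K\sum_{j<t}s_j^2=\frac12\log\frac T{T-t}+o(1).
\]
Put $\pi_k=\mathbb P_0(a_t=k)$, and let $\mathsf H$ be the binary entropy. The data processing inequality gives
\[
\log\mathbb P_k(a_t\ne k)\ge-\frac{\kappa_k+\mathsf H(\pi_k)}{1-\pi_k}.
\]
All but $\sqrt K$ arms satisfy $\pi_k\le K^{-1/2}$. Jensen's inequality over these arms yields $\frac1K\sum_k\mathbb P_k(a_t\ne k)\ge\sqrt{(T-t)/T}-o(1)$, uniformly in $t$. Multiplying by $s_t$ and summing over $t$ shows that the average regret is at least $(\frac{1-\gamma}2-o(1))\sqrt{KT}$. Now let $\gamma\to0$. \qed

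\end{document}
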